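# The Price of Learning the Radii in Multi-Task Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Georgiopoulos and Anagnostopoulos introduced hypothesis spaces in which a shared combination of $M$ kernels is learned together with a separate radius for each of $T$ tasks, the radii being confined to an $\ell_s$ ball. We ask what learning the radii really costs. Their Rademacher bound charges a factor $\sqrt{\ln T}$ at $s=1$. We show that this factor is statistically unnecessary and that the true cost lies elsewhere. With $N$ examples per task, $M\ge N^2$ and many tasks, the minimax cost of learning the kernel decays as $(\ln M/TN)^{s/(s+2)}$ for $s\le2$, a cube root at $s=1$. For polynomial-time learners the factor $\sqrt{\ln T}$ returns: a convex program attains it, and a smaller order would solve a planted submatrix problem that is conjectured to be hard. We also determine the worst-case error of their SVM for every exponent, even under oracle tuning.

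## 1 Introduction

Multi-Task Learning (MTL) trains $T$ related predictors together, so that whatever they have in common is learned from their pooled data [1]. In Multi-Task Multiple Kernel Learning (MT-MKL), the common object is a kernel $\sum_m\theta_mk_m$. Here $k_1,\dots,k_M$ are given kernels with feature mappings $\phi_m$ and $k_m(x,x)\le1$, and $\theta$ lies in the probability simplex. Most analyses of a shared kernel or operator place all tasks in balls of one radius. They find that the cost of learning the shared part vanishes like $T^{-1/2}$ [2, 3].

Li, Georgiopoulos and Anagnostopoulos [4] proposed to learn the radii as well. Let $\|\cdot\|_\theta$ be the RKHS norm of $\sum_m\theta_mk_m$. For $f=(f_1,\dots,f_T)$ and $s\in[1,\infty]$, put

$$\|f\|_{s,\theta}=\Big(\frac1T\sum_{t=1}^T\|f_t\|_\theta^s\Big)^{1/s},\qquad \mathcal F_s(B)=\{f:\|f\|_{s,\theta}\le B\text{ for some }\theta\}.$$

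This is their Hypothesis Space (HS) $\mathcal F_{s,r}$ with $R=T^{2/s}B^2$ and $r=1$, the value used in their SVM experiments. They bound its Empirical Rademacher Complexity (ERC), and both their bounds and their experiments favor $s=1$.

The ERC leaves two matters open. First, it depends only on the convex hull of an HS. At $s=1$ it equals

$$\frac{2B}{N}\,E_\sigma\max_{t,m}\Big\|\sum_{i=1}^N\sigma_t^i\phi_m(x_t^i)\Big\|,$$

which is also the ERC of the HS in which every task chooses its own kernel. Hence no estimate of the ERC can tell whether sharing the kernel is of any use at the recommended exponent. Second, comparing exponents at a fixed $R$ does not say which one is best after the regularization is tuned, as [4] acknowledges.

In this paper we determine the excess risk itself. The table shows the results for $\mathcal F_1(B)$, where

$$\mathcal K=\min\Big\{\Big(\frac{B^2\ln M}{TN}\Big)^{1/3},\;B\sqrt{\frac{\ln M}{N}}\Big\}.$$

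| | Fixed kernel | Learned kernel |
|---|---|---|
| Bound of [4] | $B\sqrt{\ln T/N}$ | $B\sqrt{\ln(MT)/N}$ |
| Minimax rate | $B/\sqrt N$ | $B/\sqrt N+\mathcal K$ |
| Polynomial time | $B/\sqrt N$ | $B\sqrt{\ln T/N}+\mathcal K$ |

Sharing therefore does help at $s=1$, but at an unusual rate. The factor $\sqrt{\ln T}$ in the last entry cannot be reduced in order, under a hardness hypothesis stated in Section 4. This is our only conditional claim.

We then settle the choice of exponent in the worst case. If the best predictor lies in $\mathcal F_p(B)$, the tuned $\ell_s$ model is minimax for a fixed kernel exactly when $s\le p$. For a learned kernel, it is minimax exactly when $\min\{p,2\}\le s\le p$. All proofs are given in the Appendix.

## 2 Fixed Feature Mapping

Task $t$ supplies $N$ independent examples $(x_t^i,y_t^i)$ from a distribution $P_t$ on $\mathcal X\times\{-1,1\}$, and the tasks are independent. A *problem* consists of the kernels, which the learner knows, and the $P_t$. Define

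$$L(f)=\frac1T\sum_tE(1-yf_t(x))_+,\qquad er(f)=\frac1T\sum_tP_t(y\ne\operatorname{sgn}f_t(x)),$$

with $\operatorname{sgn}0=1$. Let $\hat L$ be the empirical version of $L$, let $er^*$ be the Bayes error, and let $\bar f$ be $f$ clipped to $[-1,1]$. Clipping never increases the hinge loss. The excess risk relative to $\mathcal F_p(B)$ is

$$\mathcal E_{p,B}(f)=L(\bar f)-\inf_{g\in\mathcal F_p(B)}L(g).$$

A problem is *well specified* if $\mathcal F_p(B)$ contains a minimizer of $L$ over all measurable functions. In that case $er(f)-er^*\le\mathcal E_{p,B}(f)$ [5]. Our upper bounds control $\mathcal E_{p,B}$ on every problem. Our statistical lower bounds hold already for $er-er^*$ on well-specified problems.

We write $\lesssim$ for inequality up to an absolute constant, and $D\ge5000$ is a sufficiently large absolute constant.

### 2.1 Theoretical Results

The SVM of [4], written without offsets as its HS is, solves

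$$\min_{f,\theta}\ \hat L(f)+\mu\|f\|_{s,\theta}^2.\tag{1}$$

The *$s$-path* of a sample is the set of all $f$ that minimize $\hat L$ over $\mathcal F_s(\rho)$ for some $\rho\ge0$. It contains every solution of (1) for every $\mu$. All rates are expressed through

$$\Psi_a(\varepsilon)=\min\{1,\ \varepsilon^{1/(1+a)},\ T^a\varepsilon\},\qquad \varepsilon_1=\frac B{\sqrt N},\qquad\alpha=\Big(\frac1p-\frac1s\Big)_+.$$

**Theorem 1.** *Let $M=1$ and $s,p\in[1,\infty]$.*

*(a) For $B\ge1$ there is a $\mu$, depending only on the numerical parameters, such that on every problem the solutions of (1) satisfy $E\,\mathcal E_{p,B}(\hat f)\lesssim\Psi_\alpha(\varepsilon_1)$.*

*(b) For $B\ge200$ and $N\ge D$ there is a well-specified problem on which, with probability at least $1/4$, every $f$ on the $s$-path satisfies $er(f)-er^*\gtrsim\Psi_\alpha(\varepsilon_1)$.*

### 2.2 Analysis

- For $s\le p$ the rate is $B/\sqrt N$, which is minimax by Theorem 2 below. Thus with a fixed kernel the radii can be learned for free, by a convex program.
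- For $s>p$ the loss is polynomial. Take $p=1$, constant $B$ and $T\ge\sqrt N$. The exponents $s=1,2,\infty$ give $N^{-1/2}$, $N^{-1/3}$ and $N^{-1/4}$, respectively.
- Part (b) covers the whole path at once. Neither cross-validation nor an oracle that knows the test error can repair a wrong exponent. This is a worst-case counterpart of the decline in accuracy with $s$ reported in [4].

## 3 Learning the Feature Mapping

We now allow any $M$, and put

$$\varepsilon_2=B\sqrt{\frac{\ln M}{TN}},\qquad\beta(s)=\Big(\frac1s-\frac12\Big)_+.$$

For $s<2$ and $M>1$, Problem (1) is not convex in general, and our statements concern its global minimizers.

### 3.1 Theoretical Results

We first replace the ERC bound by one that involves two different means of the radii.

**Lemma 1.** *With probability at least $1-\eta$, for all $\theta$ and all $f$,*

$$L(\bar f)\le\hat L(\bar f)+5\,\frac{1+\|f\|_{1,\theta}}{\sqrt N}+4\,(1+\|f\|_{2,\theta})\sqrt{\frac{\ln M}{TN}}+\sqrt{\frac{2\ln(1/\eta)}{TN}}.$$

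This suggests a model with no tuning parameter:

$$\min_{f,\theta}\ \hat L(f)+\frac{5}{\sqrt N}\|f\|_{1,\theta}+4\sqrt{\frac{\ln M}{TN}}\,\|f\|_{2,\theta}.\tag{2}$$

It is minimax on all the spaces simultaneously.

**Theorem 2.** *Let $\mathcal M_p=\Psi_0(\varepsilon_1)+\Psi_{\beta(p)}(\varepsilon_2)$.*

*(a) On every problem, for every $p\in[1,\infty]$ and $B\ge1$, the solutions of (2) satisfy $E\,\mathcal E_{p,B}(\hat f)\lesssim\mathcal M_p$.*

*(b) Let $B\ge6$ and $N\ge D$, and let $M=1$ or $M\ge N^2$. For every learner there is a well-specified problem on which $E\,er(\hat f)-er^*\gtrsim\mathcal M_p$.*

The next theorem gives the rate of the original model.

**Theorem 3.** *Theorem 1 holds for general $M$ with $\Psi_\alpha(\varepsilon_1)$ replaced by*

$$\Psi_\alpha(\varepsilon_1)+\Psi_{\alpha+\beta(s)}(\varepsilon_2),$$

*provided that in part (b) either $M=1$ or $M\ge N^2$.*

### 3.2 Analysis

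- For $p\le2$, the minimax cost of learning the kernel is
$$\min\Big\{1,\ \Big(\frac{B^2\ln M}{TN}\Big)^{\frac p{p+2}},\ T^{\frac1p-1}B\sqrt{\frac{\ln M}N}\Big\}.$$
A small group of tasks may take very large radii, and only that group supplies information about the kernels it needs. This is the source of the exponent $p/(p+2)$.
- Suppose that $B/\sqrt N$ is small and $\ln M$ is large. For $p\ge2$, the kernel becomes free, in the sense that its cost falls below $B/\sqrt N$, after about $\ln M$ tasks. For $p=1$ this takes about $(\sqrt N/B)\ln M$ tasks.
- The two terms of Theorem 3 favor different exponents. Both match $\mathcal M_p$ for all parameter values exactly when $\min\{p,2\}\le s\le p$. In particular, $s=1$ is no longer the safe choice.
- For example, take $p=\infty$, constant $B$ and $T=N=\lfloor\ln M\rfloor$. Then $s=2$ has rate $N^{-1/2}$, whereas $s=1$ has rate $N^{-1/3}$. In general, too small an exponent loses at most a factor of order $\sqrt{\ln(eM)}$.

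## 4 Discussion

### 4.1 Group-Lasso type regularizers and the cost of computation

Problem (2) is not convex. Write $f_t=\sum_m\langle w_t^m,\phi_m\rangle$ and $W=(w_t^m)$. A convex substitute is the sparse Group-Lasso regularizer [6]

$$\Lambda(W)=\sqrt{\frac{\ln(eT)}N}\ \frac1T\sum_{t,m}\|w_t^m\|+\sqrt{\frac{\ln(eM)}{TN}}\ \sum_m\Big(\frac1T\sum_t\|w_t^m\|^2\Big)^{1/2}.$$

Given the Gram matrices, minimizing $\hat L+8\Lambda$ is a second-order cone program of polynomial size.

**Theorem 4.** *On every problem, for every $p$ and $B\ge1$, any $N^{-1/2}$-approximate minimizer of $\hat L+8\Lambda$ satisfies*

$$E\,\mathcal E_{p,B}(\hat f)\lesssim B\sqrt{\frac{\ln(eT)}N}+\Psi_{\beta(p)}(\varepsilon_2).$$

The cube root is retained, but the factor $\sqrt{\ln T}$ has come back. To see why, consider the *planted submatrix problem* $\mathrm{PS}(n,\lambda)$. One observes an $n^3\times n^{15}$ matrix $Y$.

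- Under the null hypothesis, the entries are independent standard Gaussians.
- Under the alternative, $\lambda$ is added to the entries in $S\times K$, where $S$ and $K$ are independent, uniformly random sets of $n$ rows and $n^5$ columns.

We allow real arithmetic and Gaussian sampling. A polynomial-time learner must output predictors that can be evaluated in polynomial time.

**Theorem 5.** *Let $\omega(T)=O(\sqrt{\ln T})$ be a positive integer sequence computable in polynomial time. Suppose that a polynomial-time learner, which may be given $B$, satisfies*

$$E\,\mathcal E_{1,B}(\hat f)\le\omega(T)\,\mathcal M_1$$

*on every problem and for all $B\ge1$. Then some polynomial-time test for $\mathrm{PS}(n,24\,\omega(n^3))$ rejects with probability $o(1)$ under the null and at least $1/2-o(1)$ under the alternative.*

Our hypothesis is that no such test exists when $\lambda=o(\sqrt{\ln n})$. Under it, the order $\sqrt{\ln T}$ in Theorem 4 is the best possible at $p=1$, although Theorem 2 removes this factor in unbounded time. Merely to rule out an efficient minimax learner, it suffices to assume hardness for every constant $\lambda$.

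The planted block has only the cube root of the ambient size on each side, far below the usual square-root threshold for efficient detection. We do not know how to derive the hypothesis from the standard planted clique conjecture. It does hold for polynomial tests of super-logarithmic degree, the customary evidence in such problems [7].

**Lemma 2.** *Let $E_0$ and $E_1$ denote expectation under the null and the alternative. If $F$ is a polynomial of degree at most $(\ln n)^2/(4\lambda^2)$, then*

$$|E_1F-E_0F|\le O(n^{-1/2})\sqrt{\operatorname{Var}_0F}.$$

The computational gap requires learning both the kernel and the radii. If $M=1$, or if $p\ge2$, then Theorem 3 attains the minimax rate with a convex instance of (1), namely $s=1$ or $s=2$ respectively.

### 4.2 Other related works

The Rademacher bounds of [8, 9, 10] concern single-task kernel learning or convex matrix classes, so they cannot distinguish $\mathcal F_1(B)$ from its convex hull. Yousefi et al. [11] obtain faster rates for group norms with a fixed kernel, under Bernstein and spectral conditions. Pentina and Ben-David [3] treat a learned kernel with equal radii and obtain $\sqrt{(B^2+M/T)/N}$ up to logarithms. For $p\ge2$ our upper bound has the two-term shape familiar from [2, 3]. The new phenomena in Theorem 2 occur for $p<2$.

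In the Gaussian sequence model, linear estimators can be suboptimal on $\ell_p$ balls [12], and so can the constrained likelihood estimator [13]. Theorem 1 is in that spirit, but concerns the classification error along an entire regularization path. Bairaktari et al. [14] prove computational separations for MTL with Boolean concept classes. Planted submatrix detection as a source of statistical-computational gaps is studied in [15, 16].

Several of our devices are borrowed. The union bound over radii is structural risk minimization [17]. The construction in Lemma 6 is a variant of the results on random sign polytopes in [18]. Splitting one Gaussian observation into many is a standard reduction step [16].

## 5 Conclusions

Learning the task radii is free when the kernel is fixed. When the kernel is learned too, it changes the exponent of the kernel cost from $1/2$ to $p/(p+2)$ for $p<2$. At $p=1$ it also costs efficient learners a factor $\sqrt{\ln T}$, conditionally on the hardness of planted submatrix detection. The best exponent for the SVM of [4] depends on how unequal the tasks are, while a regularizer combining two means of the radii is minimax without tuning.

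We have not determined the exact dependence on $M$ for $1<M<N^2$, nor treated kernel weights in an $\ell_r$ ball with $r>1$.

## 6 Appendix

### 6.1 Preliminaries

Put $\kappa=\ln M/(TN)$, $\operatorname{gap}(f)=L(\bar f)-\hat L(\bar f)$ and $S_t^m=\sum_i\sigma_t^i\phi_m(x_t^i)$, where the $\sigma_t^i$ are independent random signs. Suprema are assumed measurable. Recall that $\|g\|_\theta^2$ is the minimum of $\sum_m\|w^m\|^2/\theta_m$ over representations $g=\sum_m\langle w^m,\phi_m\rangle$.

The clipped hinge loss is $1$-Lipschitz and takes values in $[0,2]$. For any class $\mathcal G$, symmetrization, contraction and McDiarmid's inequality therefore give, with probability at least $1-\eta$,

$$\sup_{f\in\mathcal G}\operatorname{gap}(f)\le\frac2{TN}E\sup_{f\in\mathcal G}\sum_{t,i}\sigma_t^if_t(x_t^i)+\sqrt{\frac{2\ln(1/\eta)}{TN}}.\tag{3}$$

If a bound holds for every $\eta$ with the last term of (3) as remainder, then it holds surely with a random remainder $\xi\ge0$. Integrating the tail gives $E\xi\le2/\sqrt{TN}$.

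**Lemma 3.** *For $0\le z\le1/4$, $\ E_\sigma\exp(z\|S_t^m\|^2/N)\le(1-2z)^{-1/2}\le e^{2z}$.*

*Proof.* Let $g$ be a standard Gaussian vector in the span of the vectors $v_i=\phi_m(x_t^i)$. The left side equals

$$E_gE_\sigma e^{\sqrt{2z/N}\langle g,S_t^m\rangle}\le E_ge^{\frac zN\sum_i\langle g,v_i\rangle^2}\le\frac1N\sum_iE_ge^{z\langle g,v_i\rangle^2}\le(1-2z)^{-1/2}.\qquad\square$$

For $j\in[T]$ and a given $\theta$, let $f^{[j]}$ be obtained from $f$ by replacing its $j-1$ components of largest norm by zero.

**Lemma 4.** *For all $p,s\in[1,\infty]$,*

$$\|f^{[j]}\|_{s,\theta}\le(T/j)^{(1/p-1/s)_+}\|f\|_{p,\theta}.$$

*Moreover, $L(f^{[j]})\le L(f)+(j-1)/T$ and $\operatorname{gap}(f)\le\operatorname{gap}(f^{[j]})+2(j-1)/T$.*

*Proof.* For $s\le p$, use the monotonicity of power means. For $s>p$, every remaining component has norm at most $(T/j)^{1/p}\|f\|_{p,\theta}$. Interpolating between $\ell_p$ and $\ell_\infty$ gives the first claim. The other claims hold because the zero predictor has loss $1$ and the clipped loss lies in $[0,2]$. $\square$

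**Lemma 5.** *For $a\in[0,1]$ and $\varepsilon\ge0$ there is $j\in[T]$ with*

$$\min\{j/T,\ \varepsilon(T/j)^a\}\ge\Psi_a(\varepsilon)/2.$$

*If $\varepsilon\le1$, the same $j$ satisfies $\max\{(j-1)/T,\ \varepsilon(T/j)^a\}\le\Psi_a(\varepsilon)$.*

*Proof.* If $\varepsilon>1$, take $j=T$. Otherwise put $\delta=\varepsilon^{1/(1+a)}$. If $\delta T\le1$, then $\Psi_a(\varepsilon)=T^a\varepsilon\le1/T$, and $j=1$ works. If $\delta T>1$, then $\Psi_a(\varepsilon)=\delta$, and $j=\lceil\delta T\rceil\le2\delta T$ works. $\square$

**Lemma 6.** *Let $\rho\ge6$, $j\in[T]$ and $N\ge D$, and let $M=1$ or $M\ge N^2$. There are $J\subseteq[T]$, an integer $1\le d\le N/D$, and $M$ kernels bounded by $1$ on $\mathcal O=J\times[d]$, with the following properties.*

1. *For each $z\in\{\pm1\}^{\mathcal O}$, some $g\in\mathcal F_s(\rho)$ satisfies $g_t(t,i)=z(t,i)$ on $\mathcal O$.*
2. *The constant function $1$ has norm at most $\sqrt2$ for every $\theta$.*
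3. $\displaystyle\frac{|J|}T\sqrt{\frac dN}\gtrsim\min\Big\{\frac jT,\ \frac\rho{\sqrt N}+\rho\Big(\frac Tj\Big)^{\beta(s)}\sqrt\kappa\Big\}$.

*Proof.* Fix $q=|J|$, and put $b=\rho(T/q)^{1/s}$ and $h=\lfloor\frac12\log_2M\rfloor\ge\frac14\ln M$. We will realize every $z$ with $\|g_t\|_\theta\le b$ on $J$ and $g_t=0$ elsewhere, for some

$$d\gtrsim\min\{N,\ b^2(1+(\ln M)/q)\}.\tag{4}$$

This gives property 1.

If $q>h$, let every kernel be $\frac12(1+\mathbf 1[x=x'])$ and take $d=\lfloor\min\{b^2/2,N/D\}\rfloor$. A sign pattern on $d$ points, extended by zero, has squared norm at most $2d\le b^2$. Property 2 and (4) hold as well.

If $q\le h$, put $k=\lfloor\min\{b^2/32,N/64\}\rfloor\ge1$. There is a sign matrix $H$ of size $64k\times k$ such that

$$\frac1{64k}\|Hv\|_1\ge\frac14\|v\|_2\qquad\text{for all }v\in\mathbb R^k.$$

Indeed, for a random sign matrix and a unit vector $v$, the left side has mean at least $1/\sqrt3$ by Khintchine's inequality. By symmetrization and contraction, its largest downward deviation over the unit sphere has mean at most $2\sqrt{k/(64k)}=1/4$.

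On the grid $[k]\times[h]$, define features $\psi_{a,\tau}(i,l)=H_{ai}\tau_l$ for $a\in[64k]$ and $\tau\in\{\pm1\}^h$. There are $64k\,2^h\le N\sqrt M\le M$ of them. Repeat some to obtain $\psi_1,\dots,\psi_M$. For any $Z\in\mathbb R^{k\times h}$,

$$\max_m\langle Z,\psi_m\rangle=\max_a\sum_l|(HZ_{\cdot l})_a|\ge\frac14\sum_l\|Z_{\cdot l}\|_2\ge\frac1{4\sqrt k}\sum_{i,l}|Z_{il}|.$$

By separation, every sign pattern on the grid equals $4\sqrt k\sum_m\theta_m\psi_m$ for some $\theta$ in the simplex. With $\phi_m=(1,\psi_m)/\sqrt2$, this function has $\|\cdot\|_\theta^2\le32k\le b^2$, and property 2 holds. Take $d=\lfloor\min\{kh/q,N/D\}\rfloor$ and identify $\mathcal O$ with any $qd$ grid points. This gives (4).

It remains to choose $q$. By (4), $\frac qT\sqrt{d/N}$ is at least a constant times

$$\min\{1,\ \rho/\sqrt N+\rho\sqrt\kappa\}\ \text{ if }q=T,\qquad\min\{j/T,\ \rho(T/j)^{1/s-1/2}\sqrt\kappa\}\ \text{ if }q=j.$$

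The better of these two choices gives property 3. $\square$

### 6.2 Proof of Lemma 1

Fix positive integers $n_1,\dots,n_T$. Let $\mathcal G_n$ consist of those $f$ for which some $\theta$ satisfies $\|f_t\|_\theta\le n_t$ for all $t$. With $u_t^m=\|S_t^m\|^2/N$,

$$\sup_{f\in\mathcal G_n}\sum_{t,i}\sigma_t^if_t(x_t^i)=\sqrt N\sup_\theta\sum_tn_t\sqrt{\theta'u_t}.$$

For $v>0$ put $v_t=n_tv/(n_t+v)\le\min\{n_t,v\}$. The arithmetic-geometric mean inequality gives $2n_t\sqrt x\le n_t+n_t^2/v+v_tx$. By Jensen's inequality, independence across tasks and Lemma 3,

$$E_\sigma\max_m\sum_tv_tu_t^m\le4v\ln\sum_m\prod_tE_\sigma e^{v_tu_t^m/(4v)}\le4v\ln M+2\sum_tn_t.$$

Optimizing over $v$ yields

$$E_\sigma\sup_\theta\sum_tn_t\sqrt{\theta'u_t}\le\frac32\sum_tn_t+2\Big(\ln M\sum_tn_t^2\Big)^{1/2}.$$

Write $|n|_1=\frac1T\sum_tn_t$ and $|n|_2=(\frac1T\sum_tn_t^2)^{1/2}$. Apply (3) to $\mathcal G_n$ with failure probability $\eta\,2^{-\sum_tn_t}$. These probabilities sum to $\eta$ over all $n$. Hence, simultaneously for all $n$ and all $f\in\mathcal G_n$,

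$$\operatorname{gap}(f)\le\frac{3|n|_1}{\sqrt N}+4|n|_2\sqrt\kappa+\sqrt{\frac{2|n|_1\ln2}N}+\sqrt{\frac{2\ln(1/\eta)}{TN}}.$$

Since $|n|_1\ge1$, the third term is at most $2|n|_1/\sqrt N$. Choosing $n_t=\lfloor\|f_t\|_\theta\rfloor+1$ finishes the proof. $\square$

### 6.3 Proof of Theorem 2

**(a)** Since $\mathcal E_{p,B}\le2$, we may assume $\varepsilon_1,\varepsilon_2\le1$. Let $\|f\|_{p,\theta}\le B$ and $g=f^{[j]}$. By Lemma 4, $\|g\|_{1,\theta}\le B$ and $\|g\|_{2,\theta}\le B(T/j)^{\beta(p)}$. Apply Lemma 1 to $\hat f$, compare the objective (2) at $\hat f$ with its value at $(g,\theta)$, and take expectations:

$$EL(\bar{\hat f})\le L(f)+\frac{j-1}T+10\,\varepsilon_1+8\,\varepsilon_2(T/j)^{\beta(p)}+\frac2{\sqrt{TN}}.$$

Choose $j$ by Lemma 5 for the pair $(\beta(p),\varepsilon_2)$.

**(b)** Apply Lemma 6 with $s=p$ and $\rho=B$. Add a point $o$ at which all features vanish. Tasks outside $J$ are concentrated on $o$ and have fair labels. For $t\in J$, let $x$ be uniform on $\{t\}\times[d]$, with $E[y\mid x]=\gamma z(x)$ and $\gamma=\frac14\sqrt{d/N}$. By property 1, the problem is well specified for every $z\in\{\pm1\}^{\mathcal O}$.

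Flipping one sign of $z$ changes the law of the sample by Kullback–Leibler divergence

$$\frac Nd\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{4N\gamma^2}d=\frac14.$$

By Pinsker's inequality, the total variation distance is below $1/2$. For uniformly random $z$, any learner thus gets each sign wrong with probability at least $1/4$, as in Assouad's lemma. A wrong sign adds $\gamma/(dT)$ to the error. So for some $z$ the expected excess error is at least $|J|\gamma/(4T)$.

By property 3, the choice $j=T$ gives order $\Psi_0(\varepsilon_1)$, and the choice from Lemma 5 gives order $\Psi_{\beta(p)}(\varepsilon_2)$. Take the larger. $\square$

### 6.4 Proof of Theorems 1 and 3

Theorem 1 is the case $M=1$ of Theorem 3. Write $\beta=\beta(s)$.

**(a)** Again assume $\varepsilon_1,\varepsilon_2\le1$. Let $j$ be the larger of the integers given by Lemma 5 for $(\alpha,\varepsilon_1)$ and for $(\alpha+\beta,\varepsilon_2)$. Put

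$$Q=\frac5{\sqrt N}+4(T/j)^\beta\sqrt\kappa,\qquad\rho=B(T/j)^\alpha,\qquad\mu=Q/\rho.$$

Let $(\hat f,\hat\theta)$ solve (1), and put $\hat\rho=\|\hat f\|_{s,\hat\theta}$. Lemma 1 applied to $\hat f^{[j]}$, together with Lemma 4, gives

$$\operatorname{gap}(\hat f)\le2(j-1)/T+Q(1+\hat\rho)+\xi.$$

For $f\in\mathcal F_p(B)$ we have $f^{[j]}\in\mathcal F_s(\rho)$. Hence $\hat L(\hat f)\le\hat L(f^{[j]})+\mu\rho^2-\mu\hat\rho^2$. Since $Q\hat\rho-\mu\hat\rho^2\le Q\rho/4$ and $\rho\ge1$,

$$EL(\bar{\hat f})\le L(f)+\frac{3(j-1)}T+3Q\rho.$$

Finally, $Q\rho=5\varepsilon_1(T/j)^\alpha+4\varepsilon_2(T/j)^{\alpha+\beta}$, so Lemma 5 gives the claim.

**(b)** We build a single problem on which small radii underfit and large radii overfit. Fix $j\in[T]$. Put $j'=j$ if $s>p$, and $j'=T$ otherwise. Set

$$b=\frac B2\Big(\frac T{j'}\Big)^{1/p},\qquad\rho_0=\frac b8\Big(\frac{j'}T\Big)^{1/s}=\frac B{16}\Big(\frac Tj\Big)^\alpha\ge12.$$

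Take $J$, $d$ and $\mathcal O$ from Lemma 6 with $\rho=\rho_0/2$. Add three points $u,v,o$. In every kernel, give $o$ the zero feature vector. Give $u$ and $v$ the feature vectors $(\frac12,\frac1b)$ and $(\frac12,-\frac1b)$, in two new coordinates orthogonal to the features of $\mathcal O$. For every $\theta$, a function $g$ in the RKHS then satisfies

$$g(u)=\frac{w_1}2+\frac{w_2}b,\qquad g(v)=\frac{w_1}2-\frac{w_2}b,\qquad\|g\|_\theta^2=\|w\|^2+\|g|_{\mathcal O}\|_\theta^2$$

for a unique $w\in\mathbb R^2$. Put

$$\varsigma=\sqrt{\frac N{2d}},\qquad\gamma=\frac1{10\varsigma},\qquad\pi=\frac1{2000}\min\Big\{1,\frac{|J|\gamma}{j'}\Big\}.$$

The distributions are as follows.

- Each task $t\le j'$ puts mass $1/3$ on $(u,+1)$ and mass $\pi$ on $(v,-1)$.
- Each task $t\in J$ puts mass $1/(2d)$ on every point $(t,i)$, with $E[y\mid x]=\gamma$.
- All remaining mass sits on $o$, with fair labels.

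A minimizer of $L$ takes $w=(0,b)$ for $t\le j'$, takes $w=0$ otherwise, and equals $1$ on $\mathcal O$. It has $\|\cdot\|_{p,\theta}\le B/2+\sqrt2\le B$, so the problem is well specified.

*Three events.* For $x\in\mathcal O$, let $n_x$ be the number of examples at $x$ and $Z_x$ the sum of their labels. Then $Z_x$ has mean $\varsigma/10$ and variance $\varsigma^2(1-\gamma^2/(2d))$, where $\varsigma^2\ge D/2$. For $D$ large, the Berry–Esseen theorem gives $P(Z_x\le-\varsigma/10)\ge0.4$. Let $A=\{x:Z_x\le-\varsigma/10\}$. By Markov's inequality applied to its complement, $|A|\ge|J|d/10$ with probability at least $1/3$.

The total number $V$ of examples at $v$ satisfies $V\le24j'N\pi$ with probability at least $23/24$.

Call a task $t\le j'$ *good* if its counts at $u$ and $v$ satisfy $n_u\ge N/4$ and $n_v\le N/8$. By the inequalities of Chebyshev and Markov, a task fails to be good with probability at most $32/N+8\pi\le1/96$. So with probability at least $23/24$, at least $3j'/4$ tasks are good.

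All three events hold with probability at least $1/4$. Assume that they do, and let $f$ minimize $\hat L$ over $\mathcal F_s(\rho)$ for some $\rho$.

*Case $\rho\ge\rho_0$.* Let $g$ have $w=(2,0)$ in every task and realize the pattern $\operatorname{sgn}Z_x$ on $\mathcal O$, as in property 1. Then $g\in\mathcal F_s(2+\rho_0/2)\subseteq\mathcal F_s(\rho)$. Its total loss outside $o$ is $2V+\sum_x(n_x-|Z_x|)$. The total loss of $f$ at $x=(t,i)$ is at least $n_x-Z_x\bar f_t(x)$, and the two functions have equal loss at $o$. Hence

$$\sum_{x=(t,i)\in\mathcal O}\big(|Z_x|-Z_x\bar f_t(x)\big)\le2V.$$

All terms are nonnegative, and each $x\in A$ with $f_t(x)\ge0$ contributes at least $\varsigma/10$. The number of such points is at most $20V/\varsigma\le0.048\,|J|d$. Thus $f$ is negative on at least $|J|d/20$ points of $\mathcal O$, each of which adds $\gamma/(2dT)$ to the error. Therefore

$$er(f)-er^*\ge\frac{|J|\gamma}{40T}.$$

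*Case $\rho<\rho_0$.* Choose $\theta$ with $\|f\|_{s,\theta}\le\rho$. At most $T(4\rho_0/b)^s\le j'/2$ tasks have norm above $b/4$, and none do if $s=\infty$. So at least $j'/4$ good tasks have $\|w\|\le b/4$. We claim that each of them misclassifies $v$.

Suppose instead that $w_1/2<w_2/b$. Since $n_u>n_v$, the total loss of the task on $\{u,v\}$ is at least

$$n_u+n_v-(n_u-n_v)\frac{w_1}2-(n_u+n_v)\frac{w_2}b>n_u+n_v-\frac{2n_u\|w\|}b.$$

Replace $w$ by $(2\tau,0)$, where $\tau=\min\{1,\|w\|/2\}$. This does not increase the norm, and the loss becomes

$$n_u+n_v-(n_u-n_v)\tau\le n_u+n_v-n_u\tau/2.$$

As $b\ge8$ and $\|w\|\le b/4$, we have $\tau\ge4\|w\|/b$. The loss has strictly decreased, contradicting the optimality of $f$. This proves the claim, and so $er(f)-er^*\ge j'\pi/(4T)$.

In both cases, $j'\ge j$ and property 3 give

$$er(f)-er^*\gtrsim\min\Big\{\frac{j'}T,\frac{|J|\gamma}T\Big\}\gtrsim\min\Big\{\frac jT,\ \varepsilon_1\Big(\frac Tj\Big)^\alpha+\varepsilon_2\Big(\frac Tj\Big)^{\alpha+\beta}\Big\}.$$

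Choose $j$ by Lemma 5 for the larger of $\Psi_\alpha(\varepsilon_1)$ and $\Psi_{\alpha+\beta}(\varepsilon_2)$. $\square$

### 6.5 Proof of Theorem 4

Let $\zeta_t^m=\big(\|S_t^m\|/\sqrt N-2\sqrt{\ln(eT)}\big)_+$. When $\zeta_t^m>0$, we have $(\zeta_t^m)^2\le\|S_t^m\|^2/N-4\ln(eT)$. Lemma 3 then gives

$$E_\sigma e^{(\zeta_t^m)^2/4}\le1+\frac{\sqrt2}{eT}\le e^{1/T}.$$

Consequently, $U=\max_m\sum_t(\zeta_t^m)^2/\ln(eM)$ satisfies $E_\sigma U\le4$. Bound $\|S_t^m\|/\sqrt N$ by $2\sqrt{\ln(eT)}+\zeta_t^m$ and apply the Cauchy–Schwarz inequality in $t$. This gives

$$\frac1{TN}\sum_{t,m}\langle w_t^m,S_t^m\rangle\le\max\{2,\sqrt U\}\,\Lambda(W),\qquad E_\sigma\max\{2,\sqrt U\}\le\sqrt8<3.$$

Apply (3) to the classes $\{\Lambda\le i/\sqrt N\}$, $i=1,2,\dots$, with failure probabilities $\eta2^{-i}$. For every $W$ and the corresponding predictor $f$, we obtain

$$\operatorname{gap}(f)\le8\Lambda(W)+8/\sqrt N+\xi.$$

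Now let $\|f\|_{p,\theta}\le B$ and $g=f^{[j]}$, and let $W$ be the minimum-norm representation of $g$ for this $\theta$. The Cauchy–Schwarz inequality in $m$ gives

$$\sum_m\|w_t^m\|\le\|g_t\|_\theta,\qquad\sum_m\Big(\frac1T\sum_t\|w_t^m\|^2\Big)^{1/2}\le\|g\|_{2,\theta}.$$

By Lemma 4 and $\beta(p)\le1/2$,

$$\Lambda(W)\le B\sqrt{\ln(eT)/N}+\varepsilon_1+\varepsilon_2(T/j)^{\beta(p)}.$$

Comparing objective values yields $EL(\bar{\hat f})\le L(f)+(j-1)/T+8\Lambda(W)+11/\sqrt N$. If $\varepsilon_2\le1$, Lemma 5 completes the proof. Otherwise the bound is trivial. $\square$

### 6.6 Proof of Theorem 5

Put $T=n^3$, $M=n^{15}$, $\lambda=24\,\omega(T)$, $N=\lambda^2n^4$, $B=3$ and $\delta=n^{-2}$. Let $\mathcal X=\{\pm1\}^M$ and $\phi_m(x)=x_m$.

*The test.* For each row $Y_t$, draw independent standard Gaussian vectors $z_1,\dots,z_{2N}$, with average $\bar z$, and independent fair signs $y_t^1,\dots,y_t^{2N}$. Set

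$$g_t^i=\frac{Y_t}{\sqrt{2N}}+z_i-\bar z,\qquad x_t^i=y_t^i\operatorname{sgn}(g_t^i),$$

where the sign is taken coordinatewise. Given $S$ and $K$, a covariance calculation shows that the $g_t^i$ are independent Gaussian vectors with identity covariance. Their mean is $\delta\mathbf 1_K/\sqrt2$ for a planted row and zero otherwise. Each task thus receives $2N$ i.i.d. examples.

Run the learner on the first $N$ examples of every task. Let $\hat G$ be the average of $y\bar{\hat f}_t(x)$ over the remaining $TN$ examples, and reject if $\hat G>\delta/4$. Given the training data and the planted sets, $\hat G$ has mean $G=1-L(\bar{\hat f})$ and variance at most $1/(TN)=o(\delta^2)$.

*The null.* In a task that is not planted, $y$ is independent of $x$, so the task contributes zero to $G$. Hence $G=0$ under the null, and the test rejects with probability $o(1)$.

*The alternative.* Fix $S$ and $K$. By the same observation, $G\le|S|/T=\delta$. For $t\in S$, the signs $yx_m$ with $m\in K$ are independent, with mean

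$$\nu=P\big(|\mathcal N(0,1)|\le\delta/\sqrt2\big)\ge\delta/3.$$

Let $f_t(x)=\frac1{\nu|K|}\sum_{m\in K}x_m$ for $t\in S$, and $f_t=0$ otherwise. For $\theta$ uniform on $K$ we have $\|f_t\|_\theta\le1/\nu$, so $f\in\mathcal F_1(3)$.

On a planted task, $yf_t(x)$ has mean $1$ and standard deviation at most $1/(\nu\sqrt{|K|})\le3/\sqrt n$. Therefore $L(f)\le1-\delta+o(\delta)$. Moreover,

$$\omega(T)\,\mathcal M_1\le\omega(T)\Big[\frac{3\delta}\lambda+\Big(\frac{135\ln n}{n^7}\Big)^{1/3}\Big]=\frac\delta8+o(\delta).$$

The learner's guarantee gives $E(\delta-G)\le\delta/4$ for large $n$. By Markov's inequality, $G\ge\delta/2$ with probability at least $1/2$. By Chebyshev's inequality, the test rejects with probability at least $1/2-o(1)$. $\square$

### 6.7 Proof of Lemma 2

Let $k\le(\ln n)^2/(4\lambda^2)$ be the degree. We use the following identity for Gaussian additive models [7]. If $X$ and $X'$ are independent copies of the planted mean, then the projection of the likelihood ratio onto polynomials of degree at most $k$ has squared norm

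$$\Gamma=E\sum_{i=0}^k\frac{\langle X,X'\rangle^i}{i!}.$$

By the Cauchy–Schwarz inequality, $|E_1F-E_0F|^2\le(\Gamma-1)\operatorname{Var}_0F$.

Here $\langle X,X'\rangle=\lambda^2ab$, where $a=|S\cap S'|$ and $b=|K\cap K'|$ are independent. A union bound gives $P(a=i)\le\binom ni n^{-2i}\le n^{-i}$, and likewise $P(b=i)\le n^{-i}$. Since $i!\le k^i$ for $i\le k$,

$$\sum_{i=0}^k\frac{(\lambda^2ab)^i}{i!}\le\sum_{i\ge0}\frac{(k\lambda^2ab)^i}{(i!)^2}\le e^{2\lambda\sqrt{kab}}\le e^{\lambda\sqrt k(a+b)}\le n^{(a+b)/2}.$$

The sum on the left equals $1$ when $ab=0$. Hence $\Gamma-1\le\big(\sum_{i\ge1}n^{-i/2}\big)^2=O(1/n)$. $\square$
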